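# A Short Proof of the Dynamic Regret Bounds for Online Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit dynamic regret in online Markov Decision Processes (MDPs) with adversarial losses, full information and known transitions. Zhao, Li and Zhou (2022) proved parameter-free guarantees for episodic loop-free Stochastic Shortest Path (SSP), episodic SSP and infinite-horizon MDPs, using a different two-layer ensemble for each model. We derive all three guarantees from one lemma about one update. The update splits the occupancy measure into a sum of nonnegative vectors, one per step size. The lemma follows from a first-order optimality condition, two scalar inequalities and a summation by parts. For episodic SSP, the hardest model, this gives the minimax bound and its optimistic refinement together. No meta-algorithm, search over hitting times, clipping or cancellation between layers is needed.

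## 1 Introduction

In an online MDP, a learner controls a Markov chain while an adversary changes the loss function. When no single policy is good throughout, the natural benchmark is a sequence of policies $\pi_1^{\mathtt c},\pi_2^{\mathtt c},\dots$ chosen in hindsight. The *dynamic regret* is

$$\text{D-Regret}=\mathbb E[\text{total loss of the learner}]-\mathbb E[\text{total loss of }\pi_1^{\mathtt c},\pi_2^{\mathtt c},\dots].$$

Throughout, the transition kernel is known, the loss functions are fixed in advance with values in $[0,1]$, and each is revealed in full after its round. An algorithm is *parameter-free* if it uses no information about the compared policies.

Zhao, Li and Zhou (2022), henceforth ZLZ, gave parameter-free algorithms for three models. Their central result (Theorem 4, refined in Theorem 6) concerns episodic SSP, where they attain

$$\text{D-Regret}\le\widetilde O\Big(\sqrt{(H_*+\bar P)(H_*+\bar P+B_K)}\Big).\tag{1}$$

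Here $H_*$ is the largest hitting time of the compared policies, $\bar P$ is the path length of their occupancy measures, and $B_K$ is their total loss over $K$ episodes. All three are unknown to the learner.

Their proof runs base-learners on a two-dimensional grid of hitting times and step sizes, each over a clipped domain. A multi-scale meta-algorithm combines them. Its regret contains a term that is too large, so correction terms are placed in both layers and tuned to cancel it.

We give a direct proof of (1). The same lemma also yields their bounds for the other two models, as Table 1 shows.

**Table 1.** Bounds proved in this paper. $H$ is the number of layers, $V_K\le B_K$ measures the error of loss predictions, $\tau$ is the mixing time, and $P_T$ is the path length of the compared policies.

| Model | Dynamic regret | Here | ZLZ (arXiv version) |
|---|---|---|---|
| Loop-free SSP | $\widetilde O(\sqrt{HK(H+\bar P)})$ | Theorem 1 | Theorem 1 |
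| Episodic SSP | $\widetilde O(\sqrt{(H_*+\bar P)(H_*+\bar P+V_K)})$ | Theorem 2 | Theorems 4 and 6 |
| Infinite horizon | $\widetilde O(\sqrt{\tau T(1+\tau P_T)})$ | Theorem 3 | Theorem 8, with an extra $\tau^2P_T$ |

Theorems 1–3 attain these bounds with a simpler algorithm, which solves one convex program per round. ZLZ state (1) for their own algorithm, CODO-REPS. Proposition 1 proves it in that form too, and nothing else depends on that proposition. We do not revisit their lower bounds. Their optimistic loop-free bound (their Theorem 3) is recovered only up to logarithmic factors and an additive $\widetilde O(H+\bar P)$.

**Technical contributions.** Three choices shorten the argument.

- We keep one vector per step size and constrain only their *sum* to be an occupancy measure. The analysis puts the comparator in the best vector and zero in all others, so there is no meta-regret.
- We multiply by $1-\eta\ell$ in place of $e^{-\eta\ell}$. The learner's loss is then exactly a decrease in weighted mass. The only second-order term belongs to the comparator, so nothing has to be cancelled.
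- We start from a small vector and add a small constant before each projection. This replaces clipping. The size of the domain then enters only through a logarithm, so one domain serves all hitting times.

**Notations.** The state and action spaces are $X$ and $A$, and $d=|X||A|$. Products, quotients, logarithms and inequalities of vectors are entrywise. We write

$$\mathrm{KL}(w,z)=\langle w,\log(w/z)\rangle-\|w\|_1+\|z\|_1,\qquad \mathrm{path}(u)=\sum_{k\ge2}\|u_k-u_{k-1}\|_1,$$

and $\|\pi-\pi'\|_{1,\infty}=\max_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1$. The matrix of transitions within $X$ under $\pi$ is $P^\pi$. The policy *induced* by $q\ge0$ is $\pi(a|x)\propto q(x,a)$, and is arbitrary at states of zero mass. In each model, $q^\pi$ is the occupancy measure of $\pi$, and $\bar P$ is the path length of $(q^{\pi_k^{\mathtt c}})_k$.

**Organization.** Section 2 discusses earlier work. Section 3 gives the algorithm and the lemma, and applies them to loop-free SSP. Sections 4 and 5 treat general SSP and infinite-horizon MDPs, and Section 6 concludes. Proofs are in the appendices. The complete proof of (1) consists of Appendices A and C.1.

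## 2 Related Work

### 2.1 Online Adversarial MDPs

**Static regret.** Even-Dar et al. (2009) studied uniformly mixing MDPs. Zimin and Neu (2013) introduced O-REPS, which is entropic mirror descent over occupancy measures. Rosenberg and Mansour (2021) extended it to SSP. Chen et al. (2021a) obtained the minimax rate for SSP, learning the unknown hitting time with a meta-algorithm. Johnson et al. (2025) use the same device for sparse losses.

**Dynamic regret.** The rates in Table 1 are due to ZLZ. Li et al. (2024) treat linear mixture MDPs with unknown transitions, again with two layers. We know of no proof of (1) other than the original one.

### 2.2 Non-stationary Online Learning

**Ensembles.** The two-layer approach to an unknown path length goes back to Zhang et al. (2018). Zhao et al. (2023) reduce its cost to one projection per round while retaining both layers. Wang et al. (2026) reduce Euclidean dynamic regret to switching regret and then invoke a switching-regret algorithm.

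**Origins of our ingredients.** Two earlier ideas are closest to ours. First, Chen et al. (2021b, footnote in Section 3) remark that their two-layer expert algorithms can be flattened by duplicating each expert with different learning rates. They omit the details because the approach does not extend to general online linear optimization. Second, Cutkosky (2019) combines unconstrained learners by adding their iterates and comparing all but one with zero. Jacobsen and Cutkosky (2022) use this for dynamic regret and prove a Euclidean analogue of Lemma 1. We carry out the duplication on an arbitrary compact convex subset of the nonnegative orthant, by projecting all copies jointly.

The factor $1-\eta\ell$ is the Prod update of Cesa-Bianchi et al. (2007). Gaillard et al. (2014) use it with multiple rates, and Koolen and van Erven (2015) aggregate rates over polytopes with a separate projection for each rate. The weighted entropy is from Bubeck et al. (2019). The additive constant is a form of fixed share (Herbster and Warmuth, 1998; Cesa-Bianchi et al., 2012). Optimism with a single projection appears in Joulani et al. (2017). Our proofs do not invoke any regret bound from these works.

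## 3 Episodic Loop-free Stochastic Shortest Path

### 3.1 Problem Setup

In each of $K$ episodes, the learner moves from $x_0$ to a goal $g\notin X$ through $H$ consecutive layers of states. Let $T=HK$. The occupancy measure $q^\pi(x,a)$ is the expected number of visits to $(x,a)$ in an episode, so the expected loss of $\pi$ in episode $k$ is $\langle q^\pi,\ell_k\rangle$. It satisfies the flow equations

$$\sum_a q(x,a)=\mathbb 1\{x=x_0\}+\sum_{x',a'}P(x|x',a')\,q(x',a')\qquad(x\in X).\tag{2}$$

Let $\Delta(M)$ be the set of nonnegative solutions of (2). By induction over the layers, each $q\in\Delta(M)$ has mass one on every layer and is the occupancy measure of its induced policy. Writing $\pi_{k,l}^{\mathtt c}$ for the restriction of $\pi_k^{\mathtt c}$ to layer $l$, put $P_T=\sum_{k\ge2}\sum_l\|\pi^{\mathtt c}_{k,l}-\pi^{\mathtt c}_{k-1,l}\|_{1,\infty}$.

### 3.2 Minimax Dynamic Regret

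We state the algorithm for any nonempty compact convex set $Q\subseteq[0,R]^d$ with $R\ge1$. It keeps finitely many *copies* $w^j\in\mathbb R^d_{\ge0}$, which range jointly over

$$W=\Big\{(w^j)_j:\ w^j\ge0,\ \sum_jw^j\in Q\Big\}.$$

In round $k$, copy $j$ has a loss $\ell_k^j\in[0,1]^d$ and a hint $m_k^j\in[0,1]^d$. The hint is available before the round. Unless we say otherwise, $\ell_k^j=\ell_k$ and $m_k^j=0$.

> **Algorithm 1 (Split-REPS)**
>
> **Input:** the set $Q$, step sizes $\eta_j\in(0,\frac12]$, and constants $0<\alpha\le\beta\le1$.
>
> Set $z_1^j=\beta\mathbf 1$ for all $j$. For $k=1,\dots,K$:
>
> 1. Compute $w_k=\arg\min_{w\in W}\sum_j\big(\langle w^j,m_k^j\rangle+\mathrm{KL}(w^j,z_k^j)/\eta_j\big)$.
> 2. Play the policy induced by $q_k=\sum_jw_k^j$ and observe the losses.
> 3. Set $z_{k+1}^j=w_k^j\,\big(1-\eta_j(\ell_k^j-m_k^j)\big)+\alpha\mathbf 1$ for all $j$.

**Lemma 1.** *Let $S=\sum_j1/\eta_j$. For every copy $i$ and all $u_1,\dots,u_K\in Q$, Algorithm 1 satisfies*

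$$\begin{aligned}\sum_{k,j}\langle w_k^j,\ell_k^j\rangle-\sum_k\langle u_k,\ell_k^i\rangle\le{}& dS(\beta+K\alpha)+\frac1{\eta_i}\Big(\|u_K\|_1\log\frac{3R}\beta+\mathrm{path}(u)\log\frac{3R}\alpha\Big)\\&+\eta_i\sum_k\langle u_k,(\ell_k^i-m_k^i)^2\rangle.\end{aligned}$$

When all copies have the loss $\ell_k$, the left side is $\sum_k\langle q_k-u_k,\ell_k\rangle$. It does not depend on $i$, so the step size can be chosen in hindsight.

We use dyadic step sizes. Let $N(n)$ be the least positive integer $N$ with $4^N\ge n$. Then $\sum_{j=1}^{N(n)}2^j\le4\sqrt n$ for $n\ge1$.

**Theorem 1.** *Run Algorithm 1 with $Q=\Delta(M)$, $\eta_j=2^{-j}$ for $1\le j\le N(K)$, $\beta=1/d$ and $\alpha=1/(dK)$. For all compared policies,*

$$\text{D-Regret}\le11\sqrt{T\big(H\log(3d)+\bar P\log(3dK)\big)},\qquad\text{and}\qquad\bar P\le HP_T.$$

**Remark 1.** ZLZ write $\log T$ in place of $\log(3dK)$. Their proof takes $T$ large enough that some occupancy measure has all entries at least $1/T$. This forces $d\le HT$, and then $\log(3dK)=O(\log T)$.

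## 4 Episodic Stochastic Shortest Path

### 4.1 Problem Setup

There are now no layers, and an episode lasts until $g$ is reached. The compared policies are *proper*: they reach $g$ almost surely from every state. The occupancy measure of a proper policy still satisfies (2), and its mass $\|q^\pi\|_1$ is the expected hitting time of $g$ from $x_0$.

Let $H^f\ge1$ be the least such hitting time. It is attained by the *fast policy* $\pi^f$, which can be computed from the kernel. Let $\Delta(M,R)$ be the set of nonnegative solutions of (2) with $\|q\|_1\le R$.

Before episode $k$, the learner may receive a prediction $m_k\in[0,1]^d$ of $\ell_k$. If there is none, set $m_k=0$. With $u_k=q^{\pi_k^{\mathtt c}}$, define

$$H_*=\max_k\|u_k\|_1,\quad B_K=\sum_k\langle u_k,\ell_k\rangle,\quad V_K=\min\Big\{\sum_k\langle u_k,\ell_k^2\rangle,\ \sum_k\langle u_k,(\ell_k-m_k)^2\rangle\Big\}.$$

### 4.2 Minimax and Adaptive Dynamic Regret

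Lemma 1 charges for the mass of the comparator, but only for the logarithm of $R$. We may therefore use a single large domain. The minimum in $V_K$ is obtained by keeping two copies per step size.

**Theorem 2.** *Run Algorithm 1 with $Q=\Delta(M,KH^f)$ and $\alpha=\beta=1/(16dK^2)$. For each $1\le j\le N(K)$, use two copies with step size $2^{-j}$, one with hints $0$ and one with hints $m_k$. For every $K\ge1$ and all proper compared policies,*

$$\text{D-Regret}\le1+3\max\big\{\Gamma,\sqrt{\Gamma V_K}\big\},\qquad\text{where }\ \Gamma=(H_*+\bar P)\log(48dK^3H^f).$$

**Remark 2.** Since $H^f\le H_*$, the bound is $\widetilde O(\sqrt{(H_*+\bar P)(H_*+\bar P+V_K)})$, which is the guarantee of Theorem 6 of ZLZ. Since $V_K\le B_K$, it implies (1). Their proofs also assume that

$$H_*\le K,\quad\text{and some }q^\circ\in\Delta(M,K)\text{ has all entries at least }1/K.\tag{3}$$

Theorem 2 needs neither condition.

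Each layer of CODO-REPS is a special case of our update. The proof of Lemma 1 therefore also covers the original algorithm, which is recalled in Appendix C.2.

**Proposition 1.** *Under (3), CODO-REPS satisfies (1).*

## 5 Infinite-horizon MDPs

### 5.1 Problem Setup

The learner now follows a single trajectory for $T$ steps, using policy $\pi_t$ at step $t$. There is a known $\tau>0$ such that $\|(\mu-\mu')P^\pi\|_1\le e^{-1/\tau}\|\mu-\mu'\|_1$ for all policies $\pi$ and state distributions $\mu,\mu'$. Put $\lambda=\tau+1$.

Here $q^\pi$ is the stationary state-action distribution. The set $\Delta(M)$ consists of the probability vectors that satisfy (2) without the indicator term. Stationary distributions are unique by contraction, so each $q\in\Delta(M)$ is the occupancy measure of its induced policy. Let $P_T=\sum_{t\ge2}\|\pi_t^{\mathtt c}-\pi_{t-1}^{\mathtt c}\|_{1,\infty}$.

### 5.2 Reduction to Switching Costs

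The following reduction is essentially that of ZLZ, who build on Even-Dar et al. (2009). We include a proof.

**Lemma 2.** *If the learner plays the policies induced by $q_1,\dots,q_T\in\Delta(M)$, then*

$$\text{D-Regret}\le\sum_t\langle q_t-q^{\pi_t^{\mathtt c}},\ell_t\rangle+\lambda\big(\mathrm{path}(q)+\bar P+4\big).$$

*Moreover, $\bar P\le(\lambda+1)P_T$.*

### 5.3 Dynamic Regret

Algorithm 1 moves at a speed governed by its average step size $\rho_t=\sum_j\eta_j\|w_t^j\|_1$.

**Lemma 3.** *With zero hints, $T$ rounds of Algorithm 1 satisfy $\mathrm{path}(q)\le2\sum_t\rho_t+dS\alpha T$.*

Since $\rho_t$ is linear in $w_t$, we can pay for the movement by adding a constant to the loss of each copy.

**Theorem 3.** *Run Algorithm 1 with $Q=\Delta(M)$, $\eta_j=2^{-j}/\lambda$ for $1\le j\le N(T/\lambda)$, $\beta=1/d$, $\alpha=1/(dT^2)$, and losses $\ell_t^j=\ell_t/2+\lambda\eta_j\mathbf 1$. For all compared policies,*

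$$\text{D-Regret}\le36\sqrt{(\tau+1)T\big(\log(3d)+(\tau+2)P_T\log(3dT^2)\big)}.$$

**Remark 3.** The proof of Theorem 8 of ZLZ takes $T$ large in the sense of Remark 1, which here forces $d\le T$. With the usual convention $\tau\ge1$, Theorem 3 then gives their bound without its additive term $\tau^2P_T$.

## 6 Conclusion

Splitting the occupancy measure across step sizes lets one optimality condition handle the unknown path length, hitting time and prediction quality together. The method uses step sizes at most $1/2$, which causes the additive term $\Gamma$ in Theorem 2. For loop-free SSP, ZLZ avoid this term when prediction errors are measured in the supremum norm. We do not know whether a single-layer update can do the same.

## Appendix A. Lemmas Used for All Three Models

### A.1 Proof of Lemma 1

Coordinates that vanish on all of $Q$ do not affect the others. We delete them, which can only decrease $d$. By convexity, $W$ then contains a strictly positive point. Since $x\log x$ has slope $-\infty$ at $0$, the minimizer $w_k$ is strictly positive. Its first-order optimality condition is

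$$\sum_j\Big\langle v^j-w_k^j,\ m_k^j+\frac1{\eta_j}\log\frac{w_k^j}{z_k^j}\Big\rangle\ge0\qquad\text{for all }v\in W.\tag{4}$$

Take $v^i=u_k$ and $v^j=0$ for $j\ne i$. This gives

$$\sum_j\Big\langle w_k^j,\ m_k^j+\frac1{\eta_j}\log\frac{w_k^j}{z_k^j}\Big\rangle\le\Big\langle u_k,\ m_k^i+\frac1{\eta_i}\log\frac{w_k^i}{z_k^i}\Big\rangle.$$

Write $r_k^j=\ell_k^j-m_k^j$ and $\Phi_k=\sum_j\|z_k^j\|_1/\eta_j$. Step 3 of the algorithm yields

$$\|w_k^j\|_1=\|z_{k+1}^j\|_1+\eta_j\langle w_k^j,r_k^j\rangle-d\alpha\qquad\text{and}\qquad w_k^i\le\frac{z_{k+1}^i}{1-\eta_ir_k^i}.$$

On the left side, use $w\log(w/z)\ge w-z$ and the first relation. On the right side, use the second. We obtain

$$\sum_j\langle w_k^j,\ell_k^j\rangle\le\Phi_k-\Phi_{k+1}+dS\alpha+\Big\langle u_k,\ m_k^i-\frac{\log(1-\eta_ir_k^i)}{\eta_i}\Big\rangle+\frac1{\eta_i}\Big\langle u_k,\log\frac{z_{k+1}^i}{z_k^i}\Big\rangle.\tag{5}$$

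Sum (5) over $k$. The first three terms on the right contribute at most $\Phi_1+KdS\alpha=dS(\beta+K\alpha)$. Since $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$, the fourth term is at most $\langle u_k,\ell_k^i\rangle+\eta_i\langle u_k,(r_k^i)^2\rangle$.

For the last term, put $y_k=\log(z_k^i/z_1^i)$, so that $y_1=0$. Summation by parts gives

$$\sum_{k=1}^K\langle u_k,y_{k+1}-y_k\rangle=\langle u_K,y_{K+1}\rangle+\sum_{k=2}^K\langle u_{k-1}-u_k,y_k\rangle.\tag{6}$$

All entries of $z_k^i$ lie in $[\alpha,3R]$, because $\frac32R+1\le3R$. Hence $y_{K+1}\le\log(3R/\beta)$ and $|y_k|\le\log(3R/\alpha)$. So (6) is at most $\|u_K\|_1\log(3R/\beta)+\mathrm{path}(u)\log(3R/\alpha)$. ∎

### A.2 Choice of the Step Size

**Lemma 4.** *If $N\ge1$, $a>0$ and $0\le v\le4^Na$, then $\min_{1\le j\le N}(2^ja+2^{-j}v)\le3\max\{a,\sqrt{av}\}$.*

*Proof.* Take the least $j\ge1$ with $v\le4^ja$. Then $j\le N$ and $2^{-j}v\le\sqrt{av}$. If $j=1$, then $2^ja=2a$. Otherwise $v>4^{j-1}a$, so $2^ja\le2\sqrt{av}$. ∎

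## Appendix B. Proofs for Section 3 (Episodic Loop-free SSP)

### B.1 Proof of Theorem 1

Let $\Gamma=H\log(3d)+\bar P\log(3dK)$. The regret never exceeds $T$, so we may assume $\Gamma\le T$. Apply Lemma 1 with $u_k=q^{\pi_k^{\mathtt c}}$, using $R=1$, $\|u_k\|_1=H$ and $S\le4\sqrt K$. For every $j\le N(K)$,

$$\text{D-Regret}\le8\sqrt K+2^j\Gamma+2^{-j}T.$$

Since $T\le K\Gamma$, Lemma 4 bounds the regret by $8\sqrt K+3\sqrt{\Gamma T}\le11\sqrt{\Gamma T}$.

For the second claim, the triangle inequality gives, for state distributions $\nu,\nu'$,

$$\sum_{x,a}|\nu(x)\pi(a|x)-\nu'(x)\pi'(a|x)|\le\|\nu-\nu'\|_1+\|\pi-\pi'\|_{1,\infty}.\tag{7}$$

Let $\delta_l$ be the $\ell_1$ distance between $q^\pi$ and $q^{\pi'}$ on layer $l$, with $\delta_{-1}=0$. A transition kernel does not increase $\ell_1$ distances, so (7) gives $\delta_l\le\delta_{l-1}+\|\pi_l-\pi'_l\|_{1,\infty}$. Thus $\|q^\pi-q^{\pi'}\|_1\le H\sum_l\|\pi_l-\pi_l'\|_{1,\infty}$. Summing over consecutive compared policies gives $\bar P\le HP_T$. ∎

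## Appendix C. Proofs for Section 4 (Episodic SSP)

### C.1 Proof of Theorem 2

Let $q\ge0$ solve (2), with state marginal $\nu$ and induced policy $\pi$. Then $\nu=e_{x_0}+\nu P^\pi$. Iterating gives $\nu\ge\sum_{t\ge0}e_{x_0}(P^\pi)^t$, and hence $q^\pi\le q$. So the learner reaches $g$ in finite expected time, and its expected loss in episode $k$ is at most $\langle q_k,\ell_k\rangle$.

Put $R=KH^f$ and $L=\log(3R/\alpha)=\log(48dK^3H^f)$. Since $S\le8\sqrt K$, we have $dS(\beta+K\alpha)\le1$.

Suppose $H_*\le R$. Then every $u_k=q^{\pi_k^{\mathtt c}}$ lies in $Q$. Apply Lemma 1 to the copy with step size $2^{-j}$ whose hints attain the minimum in $V_K$. For every $j\le N(K)$,

$$\text{D-Regret}\le1+2^j\Gamma+2^{-j}V_K.$$

Since $V_K\le KH_*\le K\Gamma$, Lemma 4 gives the claim.

Suppose $H_*>R$. Apply Lemma 1 to the constant sequence $q^{\pi^f}$ and a copy with step size $\frac12$. The learner's total loss is at most $R+1+2LH^f+R/2\le1+3LH_*\le1+3\Gamma$. The compared policies have nonnegative loss, so the claim follows. ∎

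### C.2 Proof of Proposition 1

This subsection concerns only the original algorithm. It uses the cancellation between layers found by ZLZ, with (5) in place of their supporting lemmas. We take $K\ge2$.

**The algorithm.** CODO-REPS has base-learners $b=(i,j)$ with

$$H_i=2^{i-1}H^f,\qquad\eta_b=2^{-j}/32,\qquad\varepsilon_b=\eta_b/(2H_i),$$

for $1\le i\le1+\lceil\log_2\frac{K+1}{H^f}\rceil$ and $1\le j\le N_i=\lceil\frac12\log_2\frac{4K}{1+\log(dH_i)}\rceil$. Group $i$ has the domain $Q_i=\{q\in\Delta(M,H_i):q\ge K^{-3}\}$. Groups with an empty domain are omitted.

Let $\varphi(x)=x+32x^2$ and $h_k^b=\langle q_k^b,\ell_k\rangle$. The algorithm starts from the entropy maximizer $q_1^b\in Q_i$ and from $p_1^b\propto\varepsilon_b^2$. Its updates are

$$q_{k+1}^b=\arg\min_{q\in Q_i}\mathrm{KL}\big(q,\ q_k^be^{-\varphi(\eta_b\ell_k)}\big),\qquad p_{k+1}=\arg\min_{p\in\text{simplex}}\sum_b\frac{\mathrm{KL}\big(p^b,\ p_k^be^{-\varphi(\varepsilon_bh_k^b)}\big)}{\varepsilon_b}.$$

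It follows a base-learner drawn from $p_k$, so its expected loss is at most $\langle p_k,h_k\rangle$.

Put $f=1-e^{-\varphi}$. Both updates are steps of Algorithm 1 with zero hints and $\alpha=0$. The first has one copy, with loss $f(\eta_b\ell_k)/\eta_b$. The second has dimension one and $Q=\{1\}$, with losses $f(\varepsilon_bh_k^b)/\varepsilon_b$. Inequality (5) applies to both, since it used only $z_k>0$, $\alpha\ge0$ and $\eta r<1$. For $0\le x\le1/64$,

$$f(x)\ge\varphi(x)-\varphi(x)^2/2\ge x+16x^2\qquad\text{and}\qquad-\log(1-f(x))=x+32x^2.$$

**Base level.** Choose the least $i$ with $H_i\ge H_*+1$, so that $H_i\le4H_*$, and fix $b=(i,j)$. By (3), the points $u_k=(1-K^{-2})q^{\pi_k^{\mathtt c}}+K^{-2}q^\circ$ lie in $Q_i$. Their path length is at most $\bar P$, and their total loss is at most $B_K+1$. Here $\Phi_1\le H_i/\eta_b$, and the entries of $z_k$ lie in $[K^{-3}/2,H_i]$. Thus (5) and (6) give

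$$\sum_k\langle q_k^b,\ell_k+16\eta_b\ell_k^2\rangle\le(1+32\eta_b)(B_K+1)+O(\log K)\,\frac{H_*+\bar P}{\eta_b}.$$

**Meta level.** The rates $\varepsilon_c$ decrease geometrically in both indices, so they sum to at most $4\max_c\varepsilon_c$. Hence $\Phi_1=\sum_c\varepsilon_c/\sum_c\varepsilon_c^2\le4/\varepsilon_b$. Ratios of rates are polynomially bounded in $K$, so $\log(1/p_1^b)=O(\log K)$. Summing (5) with $u_k=1$ gives

$$\sum_k\langle p_k,h_k\rangle\le\sum_k\big(h_k^b+32\varepsilon_b(h_k^b)^2\big)+O(\log K)/\varepsilon_b.$$

**Overall regret.** By Cauchy–Schwarz, $32\varepsilon_b(h_k^b)^2\le16\eta_b\langle q_k^b,\ell_k^2\rangle$. The last two displays therefore give

$$\text{D-Regret}\le2+2^ja+2^{-j}B_K,\qquad a=C(H_*+\bar P)\log K,$$

for a sufficiently large absolute constant $C$. Condition (3) implies $d\le K^2$, so $B_K\le KH_*\le4^{N_i}a$. Lemma 4 now gives (1). ∎

## Appendix D. Proofs for Section 5 (Infinite-horizon MDPs)

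### D.1 Proof of Lemma 2

Let $\gamma=e^{-1/\tau}$, so that $1/(1-\gamma)\le\lambda$. Let $\nu^\pi$ be the state marginal of $q^\pi$. For any policy sequence $(\pi_t)$, let $\mu_t$ be the law of the state at step $t$, and put $\delta_t=\|\mu_t-\nu^{\pi_t}\|_1$. Then

$$\delta_1\le2,\qquad\delta_t\le\gamma\delta_{t-1}+\|q^{\pi_t}-q^{\pi_{t-1}}\|_1.$$

Summing gives $\sum_t\delta_t\le\lambda\big(2+\sum_{t\ge2}\|q^{\pi_t}-q^{\pi_{t-1}}\|_1\big)$. The expected loss at step $t$ is within $\delta_t$ of $\langle q^{\pi_t},\ell_t\rangle$. Applying this to the learner and to the compared policies proves the first claim.

By stationarity, $\|\nu^\pi-\nu^{\pi'}\|_1\le\gamma\|\nu^\pi-\nu^{\pi'}\|_1+\|\pi-\pi'\|_{1,\infty}$. Together with (7), this gives $\|q^\pi-q^{\pi'}\|_1\le(\lambda+1)\|\pi-\pi'\|_{1,\infty}$, which proves the second claim. ∎

### D.2 Proof of Lemma 3

Delete the vanishing coordinates as in Appendix A.1, and let $D(v,w)=\sum_j\mathrm{KL}(v^j,w^j)/\eta_j$. With zero hints, the left side of (4) equals $D(v,z_k)-D(v,w_k)-D(w_k,z_k)$. Taking $k=t+1$ and $v=w_t$ gives

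$$D(w_t,w_{t+1})\le D(w_t,z_{t+1})\le\sum_j\frac{\langle w_t^j,\,-\log(1-\eta_j\ell_t^j)-\eta_j\ell_t^j\rangle+d\alpha}{\eta_j}\le\rho_t+dS\alpha.$$

For scalars $a,b>0$, the inequality $\log\sqrt{b/a}\le\sqrt{b/a}-1$ gives $\mathrm{KL}(a,b)\ge(\sqrt a-\sqrt b)^2$. By the AM–GM inequality,

$$|a-b|=|\sqrt a-\sqrt b|\,(\sqrt a+\sqrt b)\le\frac{\mathrm{KL}(a,b)}\eta+\frac{\eta(a+b)}2.$$

Apply this to each entry of each copy, with $\eta=\eta_j$. We get

$$\|q_{t+1}-q_t\|_1\le D(w_t,w_{t+1})+\frac{\rho_t+\rho_{t+1}}2\le\frac32\rho_t+\frac12\rho_{t+1}+dS\alpha.$$

Summing over $t<T$ finishes the proof. ∎

### D.3 Proof of Theorem 3

Let $\Gamma=\log(3d)+\bar P\log(3dT^2)$, so that $\Gamma\ge1+\bar P$. By the second claim of Lemma 2, it suffices to bound the regret by $36\sqrt{\lambda\Gamma T}$. The regret never exceeds $T$, so we may assume $\lambda\Gamma\le T$. Then $\lambda\le T$ and $S\le4\sqrt{\lambda T}$.

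The losses $\ell_t^j$ lie in $[0,1]^d$, and $\sum_j\langle w_t^j,\ell_t^j\rangle=\frac12\langle q_t,\ell_t\rangle+\lambda\rho_t$. Apply Lemma 1 with $R=1$ and $u_t=q^{\pi_t^{\mathtt c}}$. For every $j$,

$$\frac12\sum_t\langle q_t-u_t,\ell_t\rangle+\lambda\sum_t\rho_t\le2S+\frac\Gamma{\eta_j}+(\lambda+1)\eta_jT\le2S+2\big(2^j\lambda\Gamma+2^{-j}T\big).$$

By Lemma 4 with $a=\lambda\Gamma$ and $v=T$, some $j$ makes the right side at most $2S+6\sqrt{\lambda\Gamma T}$. Lemma 3 gives $\lambda\,\mathrm{path}(q)\le2\lambda\sum_t\rho_t+S$. Substituting both bounds into Lemma 2,

$$\text{D-Regret}\le5S+12\sqrt{\lambda\Gamma T}+\lambda(\bar P+4)\le36\sqrt{\lambda\Gamma T},$$

where the last step uses $\lambda(\bar P+4)\le4\lambda\Gamma\le4\sqrt{\lambda\Gamma T}$. ∎
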